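# BayesCG with certified posterior covariances at optimal cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Krylov prior of Reid, Ipsen, Cockayne and Oates, the Bayesian Conjugate Gradient method (BayesCG) returns the CG iterates and posterior covariances that reproduce their error. Constructing this prior amounts to solving the linear system, and its affordable truncations come with no accuracy guarantee. We present a truncation that reproduces the error to relative accuracy $\varepsilon$ with probability at least $1-\delta$, for every symmetric positive definite system and without any knowledge of the spectrum. For order $n$ and condition number $\kappa$ it takes, to leading order, at most $\frac14\sqrt\kappa\,\ln(n/(\varepsilon\delta^2))$ additional matrix vector products. A lower bound for all adaptive randomized methods shows that the worst-case cost has the optimal dependence on $n$ and $\delta$, including the leading constant.

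## 1. Introduction

Consider a linear system
$$Ax_*=b \tag{1.1}$$
whose coefficient matrix $A\in\mathbb R^{n\times n}$ is symmetric positive definite. The Conjugate Gradient method (CG) [10] reaches $x_*$ after $K\le n$ iterations, but is usually stopped at an iterate $x_m$ with $m\ll K$. BayesCG [3] describes the resulting uncertainty by a Gaussian posterior, from which later computations can sample.

Reid, Ipsen, Cockayne and Oates [16, Theorems 3.3 and 3.7] found a *Krylov prior* whose posteriors $\mathcal N(x_j,\Gamma_j)$ are centered at the CG iterates and satisfy
$$\operatorname{trace}(A\Gamma_j)=\|x_*-x_j\|_A^2 . \tag{1.2}$$
These covariances involve all $K-m$ remaining iterations. The practical algorithm in [16] performs only $d$ of them, where the *delay* $d$ is chosen by the user. Then (1.2) turns into an underestimate of unknown quality.

Subsequent work has not removed this difficulty. The distance between truncated and full posteriors equals the unknown error of $x_{m+d}$ [17, Theorem 13]. The calibration theorem for randomised postiterations [21] again uses all remaining iterations, and the one in [9] concerns affine iterations, which excludes CG. In CG error estimation, upper bounds require a lower bound on the spectrum from the user [8, 13], while the adaptive delay in [12] is heuristic.

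### 1.1. Contributions and outline

We determine the cost of guaranteeing (1.2) to a prescribed accuracy when nothing is known about $A$. There are two parts.

1. *Certified Krylov posteriors* (section 3). Algorithm 3.1 produces a Krylov prior whose posterior means are the CG iterates, and for which (1.2) holds to relative accuracy $\varepsilon$ for all $j\le m$, with probability at least $1-\delta$. The $K-m$ additional products are replaced by $O(\sqrt\kappa\,\ln(n/(\varepsilon\delta)))$ products (Theorem 3.2). The algorithm does not know $\kappa$.

2. *Optimality* (section 4). For fixed $\kappa>1$, $\varepsilon$ and $n\to\infty$, and for a wide range of $\delta$, the cost of Algorithm 3.1 is
$$(1+o(1))\;\ln\frac{\sqrt n}{\delta}\Big/\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
No method based on matrix vector products has a smaller leading term, even if it only has to produce some finite upper bound on the error (Theorem 4.2, Corollary 4.3). For $\delta=0$ the cost is $n-m$, so a failure probability is unavoidable.

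Section 2 contains the background. Appendix A completes the proof of the lower bound, and Appendix B lists standard facts.

### 1.2. Notation

The two-norm is $\|\cdot\|$, and $\|x\|_A^2=x^TAx$. The columns of the identity $I$ are $e_i$. The smallest eigenvalue of $A$ is $\lambda_{\min}$, and $\kappa>1$ is any upper bound on the condition number of $A$. We abbreviate
$$E_j\equiv\|x_*-x_j\|_A^2,\qquad \theta\equiv\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\text{so that}\qquad \frac{\sqrt\kappa-1}{2}\le\frac1\theta\le\frac{\sqrt\kappa}{2}.$$
The set $\Pi_j$ consists of the polynomials $p$ of degree at most $j$ with $p(0)=1$. Arithmetic is exact, and $n\ge3$.

## 2. Introduction to BayesCG under truncated Krylov priors

We review the truncated Krylov posteriors (section 2.1) and bound the truncation error by a computable residual (section 2.2).

### 2.1. Truncated Krylov posteriors

With $r_j\equiv b-Ax_j$ and $v_1=r_0\neq0$, CG computes
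$$\gamma_j=\frac{\|r_{j-1}\|^2}{v_j^TAv_j},\qquad x_j=x_{j-1}+\gamma_jv_j,\qquad v_{j+1}=r_j+\frac{\|r_j\|^2}{\|r_{j-1}\|^2}v_j .$$
It terminates with $x_K=x_*$, where $K$ is the grade of $r_0$ with respect to $A$. The residuals are orthogonal, and [10]
$$\phi_j\equiv\gamma_j\|r_{j-1}\|^2=E_{j-1}-E_j,\qquad E_j=\min_{p\in\Pi_j}\|A^{-1/2}p(A)r_0\|^2 . \tag{2.1}$$

Under a prior $\mathcal N(x_0,\Sigma_0)$, BayesCG generates search directions $s_j$ from its own residuals by the same recursion as the $v_j$. With $w_j=\Sigma_0As_j$, its updates are
$$x_j=x_{j-1}+\frac{\|r_{j-1}\|^2}{s_j^TAw_j}\,w_j,\qquad \Sigma_j=\Sigma_{j-1}-\frac{w_jw_j^T}{s_j^TAw_j}. \tag{2.2}$$

**Theorem 2.1** ([16, Theorems 3.3 and 3.7, section 3.4]). *Let $m+d\le K$ and*
$$\widehat\Gamma_j\equiv\sum_{i=j+1}^{m+d}\phi_i\,\frac{v_iv_i^T}{v_i^TAv_i},\qquad 0\le j\le m. \tag{2.3}$$
*Under the prior $\mathcal N(x_0,\widehat\Gamma_0)$, the BayesCG posteriors are $\mathcal N(x_j,\widehat\Gamma_j)$, where $x_j$ are the CG iterates, and*
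$$\operatorname{trace}(A\widehat\Gamma_j)=E_j-E_{m+d}.$$

*Proof.* The $v_i$ are $A$-orthogonal, so $\widehat\Gamma_0Av_j=\phi_jv_j$. If both methods agree before iteration $j$, then $s_j=v_j$ and $w_j=\phi_jv_j$. Hence (2.2) takes the CG step and removes term $j$ from the covariance. The trace follows from (2.1). ∎

The choice $d=K-m$ gives (1.2). Our task is to recognize a much smaller $d$ with $E_{m+d}\le\varepsilon E_m$.

### 2.2. Residual bounds for the truncation error

Define
$$\omega_j\equiv\Big(\sum_{i=0}^j\|r_i\|^{-2}\Big)^{-1},\quad 0\le j<K,\qquad \omega_K\equiv0 .$$
The first inequality below is the upper bound of Meurant and Tichý [13]. The second shows that it decays at the Chebyshev rate, without a factor $\kappa$ in front.

**Lemma 2.2.** *For $0\le j\le K$ we have $E_j\le\omega_j/\lambda_{\min}$. If $l\equiv\lceil1/\theta\rceil$, $i\ge0$ and $m+l+i\le K$, then*
$$\omega_{m+l+i}\le4\lambda_{\min}\,e^{-2\theta i}E_m .$$

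*Proof.* The vectors $p(A)r_0$ with $p\in\Pi_j$ are the affine combinations of the orthogonal vectors $r_0,\dots,r_j$. Therefore $\omega_j=\min_{p\in\Pi_j}\|p(A)r_0\|^2$, and (2.1) gives the first inequality.

Since $2l+1\ge\sqrt\kappa$, the polynomials in Lemma B.1 satisfy $\lambda\,g_l(\lambda)^2c_i(\lambda)^2\le4\lambda_{\min}e^{-2\theta i}$ on the spectrum of $A$. Thus
$$\omega_{m+l+i}\le\|g_l(A)c_i(A)r_m\|^2\le4\lambda_{\min}e^{-2\theta i}\,r_m^TA^{-1}r_m .\qquad∎$$

## 3. Certified Krylov posteriors

We compute a randomized substitute for $\lambda_{\min}$ (section 3.1), use it to select the delay (section 3.2), and discuss the origin of the ingredients (section 3.3).

### 3.1. A randomized lower bound for the smallest eigenvalue

Let $y$ be uniformly distributed on the unit sphere in $\mathbb R^n$. After $j$ products with $A$, MINRES with right-hand side $y$ and zero initial guess determines the polynomial $p_j\in\Pi_j$ that minimizes $\|p(A)y\|$. For $0<\delta<1$ set
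$$h\equiv\min\Big\{j:\ \|p_j(A)y\|\le\frac{\delta}{2\sqrt n}\Big\},\qquad \mu\equiv\frac1{2|p_h'(0)|},\qquad L\equiv1+\ln\frac{4n}{\delta^2}. \tag{3.1}$$

**Lemma 3.1.** *With probability at least $1-\delta$ we have $\mu\le\lambda_{\min}$. For every $y$,*
$$\mu\ge\frac{\lambda_{\min}}{2L},\qquad h\le1+\frac1{2\theta}\ln\frac{16n}{\delta^2}.$$

*Proof.* By Lemma B.2, $p_j(\lambda)=\prod_{i=1}^j(1-\lambda/\zeta_i)$ with zeros $\zeta_i\ge\lambda_{\min}$. Hence $|p_j'(0)|=\sum_i1/\zeta_i$ and
$$1-\lambda_{\min}|p_j'(0)|\ \le\ p_j(\lambda_{\min})\ \le\ \exp(-\lambda_{\min}|p_j'(0)|). \tag{3.2}$$

*Upper bound for $\mu$.* Fix a unit eigenvector $z$ for $\lambda_{\min}$. By Lemma B.3, $|z^Ty|\ge\delta/\sqrt n$ with probability at least $1-\delta$. On this event, $|p_h(\lambda_{\min})\,z^Ty|\le\|p_h(A)y\|$ implies $p_h(\lambda_{\min})\le1/2$. The left inequality in (3.2) then gives $\mu\le\lambda_{\min}$.

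*Lower bound for $\mu$.* Let $1\le j\le h$, let $\zeta$ be the smallest zero of $p_j$, and factor $p_j(\lambda)=(1-\lambda/\zeta)f(\lambda)$. Lemma B.2 gives $y^TAp_j(A)f(A)y=0$, so that
$$\|p_j(A)y\|^2=y^Tp_j(A)f(A)y .$$
For $\lambda\ge\zeta$ the product $p_jf$ is nonpositive. On $[\lambda_{\min},\zeta]$ we have $0\le f\le1$ and $0\le p_j\le p_j(\lambda_{\min})$. With (3.2) this shows
$$\|p_j(A)y\|^2\le\exp(-\lambda_{\min}|p_j'(0)|),$$
which also holds for $j=0$. The test in (3.1) fails at $j=h-1$, so $\lambda_{\min}|p_{h-1}'(0)|\le\ln(4n/\delta^2)$. Interlacing of the zeros gives $|p_h'(0)|\le|p_{h-1}'(0)|+1/\lambda_{\min}$. Hence $\lambda_{\min}|p_h'(0)|\le L$.

*Number of products.* Lemma B.1 gives $\|p_j(A)y\|\le2e^{-\theta j}$, and the bound on $h$ follows. ∎

### 3.2. Krylov posteriors with a prescribed accuracy

**Algorithm 3.1** (BayesCG under a certified Krylov prior)

> **Input:** $A$, $b$, $x_0$, $0\le m<K$, and $\varepsilon,\delta\in(0,1)$
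>
> 1. Run $m$ iterations of CG on (1.1).
> 2. Draw $y$ and compute $\mu$ from (3.1).
> 3. Resume CG on (1.1), and stop at the first $d\ge1$ with
> $$(1-\varepsilon)\,\omega_{m+d}\le\varepsilon\,\mu\sum_{i=m+1}^{m+d}\phi_i . \tag{3.3}$$
>
> **Output:** $x_m$ and $\widehat\Gamma_m=FF^T$, where $F=[\gamma_{m+1}v_{m+1}\ \cdots\ \gamma_{m+d}v_{m+d}]$

Since $\omega_K=0$, step 3 stops with $m+d\le K$. Setting $\varepsilon=0$ would recover the full Krylov prior and (1.2).

**Theorem 3.2** (Extension of [16, Theorems 3.3 and 3.7]). *Let $A$ be symmetric positive definite, let $d$ be the delay from Algorithm 3.1, and let $\widehat\Gamma_j$ be as in (2.3).*

1. *Under the prior $\mathcal N(x_0,\widehat\Gamma_0)$, BayesCG has the posteriors $\mathcal N(x_j,\widehat\Gamma_j)$, $j\le m$, whose means are the CG iterates.*

2. *With probability at least $1-\delta$,*
$$(1-\varepsilon)\,\|x_*-x_j\|_A^2\ \le\ \operatorname{trace}(A\widehat\Gamma_j)\ \le\ \|x_*-x_j\|_A^2,\qquad0\le j\le m. \tag{3.4}$$
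*For a single draw of $y$, this holds simultaneously for all $b$, $x_0$, $m$ and $\varepsilon$.*

3. *For every $y$, the rank $d$ of $\widehat\Gamma_m$ and the number $h+d$ of products with $A$ after step 1 satisfy*
$$d\le2+\frac1{2\theta}\ln\frac{60L}{\varepsilon},\qquad h+d\le3+\frac1{2\theta}\ln\frac{960\,nL}{\varepsilon\delta^2}. \tag{3.5}$$

*Proof.* The first statement is Theorem 2.1.

*Accuracy.* The event $\mu\le\lambda_{\min}$ does not involve $b$, $x_0$, $m$ or $\varepsilon$. On this event Lemma 2.2, (3.3) and (2.1) give
$$(1-\varepsilon)E_{m+d}\le(1-\varepsilon)\,\omega_{m+d}/\mu\le\varepsilon\,(E_m-E_{m+d}).$$
Thus $E_{m+d}\le\varepsilon E_m\le\varepsilon E_j$, and (3.4) follows from Theorem 2.1.

*Computational cost.* Put $\mu_0\equiv\lambda_{\min}/(2L)$, so that $\mu_0\le\min\{\mu,\lambda_{\min}\}$ for every $y$. Suppose that
$$\omega_{m+d}\le\varepsilon\mu_0E_m . \tag{3.6}$$
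Then $E_{m+d}\le\varepsilon E_m$ by Lemma 2.2. The sum in (3.3) is therefore at least $(1-\varepsilon)E_m$, and (3.3) holds. By the second part of Lemma 2.2, (3.6) is true for
$$d=\Big\lceil\frac1\theta\Big\rceil+\Big\lceil\frac1{2\theta}\ln\frac{8L}\varepsilon\Big\rceil,$$
unless CG terminates earlier. Since $8e^2<60$, this proves the bound on $d$. Adding the bound on $h$ from Lemma 3.1 finishes the proof. ∎

**Example.** Let $n=10^6$, $\kappa=10^4$ and $\varepsilon=\delta=10^{-2}$. Then (3.5) guarantees a posterior of rank at most $300$ from fewer than $950$ additional products. The full Krylov posterior can have rank $10^6-m$.

**Remark.** By [17, Theorem 13], the $2$-Wasserstein distance in the $A$-norm between the truncated and full Krylov posteriors is $\sqrt{E_{m+d}}$. On the event $\mu\le\lambda_{\min}$ it is at most $\sqrt\varepsilon\,\|x_*-x_m\|_A$. So the algorithm certifies the entire distribution as an approximation of the Krylov posterior.

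### 3.3. Relation to CG error estimation

The sum in (3.3) is the delayed error estimate from [10, 19]. Probabilistic eigenvalue bounds from a random starting vector go back to Dixon [6], and were developed for the Lanczos method in [11, 20], where the dependence on $\sqrt n/\delta$ already appears. A random auxiliary linear system is used for condition estimation in [1]. Removing the smallest zero of $p_j$ in Lemma 3.1 is Nemirovskii's device [15].

Theorem 3.2 combines these ingredients into a guaranteed relative accuracy with an explicit cost. The next section shows that its leading term in $n$ and $\delta$ cannot be reduced.

## 4. Optimality of certified Krylov posteriors

We state the lower bound (section 4.1), construct random matrices with a hidden small eigenvalue (section 4.2), and show that a fast method must overlook this eigenvalue (section 4.3).

### 4.1. The cost of bounding the CG error

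**Definition 4.1.** A *$\delta$-certificate* receives $b$, $x_0$, all quantities from $m<K$ iterations of CG, and a random seed. It accesses $A$ only through products with vectors, each a measurable function of the information obtained so far. It halts with a finite number $U\ge0$ such that, for every symmetric positive definite $A$ and all $b$ and $x_0$,
$$\operatorname{Prob}\big[\,E_m\le U\,(1+\|A\|)\,\big]\ge1-\delta .$$
Its *cost* is the largest number of products it performs, over all seeds and all inputs with condition number at most $\kappa$. The smallest cost of a $\delta$-certificate is $\mathcal C(n,m,\kappa,\delta)$.

This requirement is weak. Every upper confidence bound for $E_m$ qualifies, however pessimistic. So does every covariance $\Gamma$ with $\operatorname{trace}(A\Gamma)\ge(1-\varepsilon)E_m$ with probability at least $1-\delta$, by taking $U=\operatorname{trace}(\Gamma)/(1-\varepsilon)$. A certificate may be tuned to $\kappa$, but must remain valid for all $A$.

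**Theorem 4.2.** *Let $N\equiv n-m\ge1$.*

1. *For every $\kappa>1$ we have $\mathcal C(n,m,\kappa,0)=N$.*

2. *Fix $\kappa_0>1$. Let $N\to\infty$, and let $\kappa\ge\kappa_0$ and $0<\delta\le1/4$ vary so that $\kappa\ln(N/\delta)=o(N)$. Then*
$$\mathcal C(n,m,\kappa,\delta)\ge\frac{1-o(1)}{2\theta}\,\ln\frac{N}{\sqrt\kappa\,\delta^2}.$$

*Proof.* See Appendix A, which relies on sections 4.2 and 4.3. ∎

**Corollary 4.3.** *In part 2 of Theorem 4.2, let $m\le n/2$. If $\ln(\kappa/\varepsilon)=o(\ln(n/\delta))$, then both $\mathcal C(n,m,\kappa,\delta)$ and the cost of Algorithm 3.1 equal*
$$\frac{1+o(1)}{\theta}\,\ln\frac{\sqrt n}{\delta}.$$
*If only $\ln(1/\varepsilon)=O(\ln(n/\delta))$, then both are $\Theta(\sqrt\kappa\,\ln(n/\delta))$.*

*Proof.* Compare Theorem 4.2 with (3.5). Here $\theta$ is bounded, $\ln L=o(\ln(n/\delta))$, and eventually $N/\sqrt\kappa\ge\sqrt{n/2}$. ∎

**Remark.** Lower bounds of order $\sqrt\kappa\,\ln(1/\varepsilon)$ for *solving* (1.1) by randomized methods are proved in [5]. The cost in Theorem 4.2 has a different origin, as it does not depend on the accuracy and grows with $n$. The closest earlier result is the bound of order $\ln n/\sqrt{\text{gap}}$ for eigenvector computation by Simchowitz, El Alaoui and Recht [18]. We adopt their plan of limiting the overlap between the queries and a hidden vector, and the Wishart conditioning of Braverman, Hazan, Simchowitz and Woodworth [2]. The sharp constant and the dependence on $\delta$ come from the measures (4.2) below.

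### 4.2. Wishart matrices under the inverse prior

In sections 4.2 and 4.3 we fix a $\delta$-certificate for matrices $W$ of order $N$, with $m=0$, $x_0=0$ and $b=e_1$. It *fails* if $(W^{-1})_{11}>U(1+\|W\|)$.

Orthonormalizing the query vectors, and adding vectors by a fixed rule when a query is redundant or the method has halted, produces an orthonormal basis $q_1,\dots,q_N$. The first $j$ queries lie in the range of $Q_j\equiv[q_1\ \cdots\ q_j]$. Let $\mathcal F_j$ be the $\sigma$-algebra generated by the seed and $Wq_1,\dots,Wq_j$. Then $q_{j+1}$ is $\mathcal F_j$-measurable.

Fix an integer $k\ge2$. Independently of the seed, let $W$ be a Wishart matrix with $N+k-1$ degrees of freedom (Lemma B.4), and given $W$ let $X\sim\mathcal N(0,W^{-1})$. Write $\mathbb P$ and $\mathbb E$ for this model. The joint density of $(W,X)$ is proportional to
$$(\det W)^{(k-1)/2}\exp\big(-\tfrac12\operatorname{trace}((I+xx^T)W)\big).$$
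Integrating out $W$ shows that the density of $X$ is proportional to $(1+\|x\|^2)^{-(N+k)/2}$. Given $X$, the matrix $W$ is distributed as
$$(I+XX^T)^{-1/2}\,GG^T\,(I+XX^T)^{-1/2}, \tag{4.1}$$
where $G\in\mathbb R^{N\times(N+k)}$ has independent standard normal entries. Thus a large $X$ makes $W$ nearly singular in the direction $u\equiv X/\|X\|$.

The part of $X$ missed by the first $j$ queries has length
$$R_j\equiv\|(I-Q_jQ_j^T)X\|,\qquad\|X\|=R_0\ge R_1\ge\cdots.$$
Its distribution does not depend on the method.

**Lemma 4.4.** *Let $0\le j\le N-1$ and $0<\nu<k$. Then $R_j$ is independent of $\mathcal F_j$, and*
$$M_j\equiv\mathbb E[R_j^\nu]=\frac{\Gamma(\frac{N-j+\nu}2)\,\Gamma(\frac{k-\nu}2)}{\Gamma(\frac{N-j}2)\,\Gamma(\frac k2)}.$$
*Moreover $R_{j+1}^2/R_j^2=1-s^2$, where $s$ is independent of $R_j$ and is distributed as a coordinate of a uniform unit vector in $\mathbb R^{N-j}$.*

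*Proof.* Choose an $\mathcal F_j$-measurable $Z_j$ with first column $q_{j+1}$ so that $[Q_j\ Z_j]$ is orthogonal. Set $S_j\equiv(Z_j^TW^{-1}Z_j)^{-1}$.

*Conditional distribution of $S_j$.* As in [2], we show by induction that, given $\mathcal F_j$, the matrix $S_j$ is Wishart of order $N-j$ with $N-j+k-1$ degrees of freedom. For $j=0$ this is orthogonal invariance. For the induction step, note that
$$W-Z_jS_jZ_j^T=WQ_j(Q_j^TWQ_j)^{-1}Q_j^TW$$
is $\mathcal F_j$-measurable. Hence the new information in $Wq_{j+1}$ is exactly the first column of $S_j$. By Lemma B.4, the Schur complement of the leading entry of $S_j$ is conditionally independent of this column and has the required distribution. It differs from $S_{j+1}$ by an $\mathcal F_{j+1}$-measurable orthogonal similarity, which preserves this distribution.

*Conditional distribution of $Z_j^TX$.* Given $W$ and the seed, $Z_j^TX\sim\mathcal N(0,S_j^{-1})$. Given $\mathcal F_j$, its density is therefore proportional to $(1+\|x\|^2)^{-(N-j+k)/2}$ on $\mathbb R^{N-j}$. This density is radial and does not depend on $\mathcal F_j$. The independence statements follow with $s=q_{j+1}^TX/R_j$, and $M_j$ is a beta integral. ∎

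From now on let $(k+1)/2\le\nu<k$. Define probability measures, with expectations $\mathbb E_i$, by
$$\mathbb P_i[\mathcal A]\equiv\mathbb E[R_i^\nu\,\mathbf 1_{\mathcal A}]/M_i . \tag{4.2}$$
Since $R_i\le R_0$,
$$\mathbb P_i[\mathcal A]\le(M_0/M_i)\,\mathbb P_0[\mathcal A]. \tag{4.3}$$
As $\nu\uparrow k$, every $M_i$ tends to infinity, while $M_0/M_i$ stays bounded.

The measure $\mathbb P_0$ is our distribution of hard inputs. Under $\mathbb P_i$, the first $i$ products have the same distribution as under $\mathbb P$, so that they reveal nothing about the small eigenvalue. The price of making them useless is the factor $M_0/M_i$.

**Lemma 4.5.** *The following hold under $\mathbb P_0$.*

1. *The certificate fails with probability at most $\delta$.*

2. *Let $0<t<\sqrt{N+k}-\sqrt N$ and*
$$\alpha\equiv(\sqrt{N+k}-\sqrt N-t)^2,\qquad\beta\equiv(\sqrt{N+k}+\sqrt N+t)^2. \tag{4.4}$$
*With probability at least $1-2e^{-t^2/2}$, all eigenvalues of $W$ except possibly the smallest lie in $[\alpha,\beta]$.*

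3. *For every $H>0$, the probability of the event*
$$\mathcal E_H\equiv\{u^TWu\le1/H\ \text{ and }\ (W^{-1})_{11}>H(1+\|W\|)\}$$
*tends to one as $\nu\uparrow k$.*

*Proof.* The weight $R_0^\nu$ depends only on $\|X\|$. So the seed keeps its distribution and stays independent of $W$, which proves the first statement. For the same reason $u$ stays uniform, and (4.1) remains valid.

In (4.1) we have $\|W\|\le\|G\|^2$, and $x^TWx=\|G^Tx\|^2$ for $x\perp X$. The second statement follows from the Courant–Fischer theorem and Lemma B.4.

Finally, $\mathbb P_0[\|X\|\le r]\le r^k/M_0\to0$ for every $r\ge1$. Therefore $u^TWu\le\|G\|^2/(1+\|X\|^2)$ tends to zero in probability. The Cauchy–Schwarz inequality gives $(W^{-1})_{11}\ge(e_1^Tu)^2/(u^TWu)$. Since the distributions of $u$ and $G$ do not depend on $\nu$, the third statement follows. ∎

The next lemma is the key estimate. The same factor $\rho$ governs both the price of a useless product and the growth of the overlap with $u$.

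**Lemma 4.6.** *Let $0\le i\le T\le N-2$, $a\equiv N-T-1$ and $\rho\equiv1+(k+1)/a$. Then*
$$\frac{M_0}{M_i}\le\rho^{i/2},\qquad \mathbb E_i\big[\|Q_T^Tu\|^2\big]\le2\Big(\frac Ta+\rho^{\,T-i}\,\frac{\ln N}k\Big).$$

*Proof.* We bound the moments, and then treat the products before and after step $i$ separately.

*Ratio of moments.* For $j<T$ put $l=N-j\ge a+2$. Lemmas 4.4 and B.3 give
$$\frac{M_j}{M_{j+1}}=\frac{\Gamma(\frac{l+\nu}2)}{\Gamma(\frac{l-1+\nu}2)}\cdot\frac{\Gamma(\frac{l-1}2)}{\Gamma(\frac l2)}\le\sqrt{\frac{l-1+k}{l-2}}\le\sqrt\rho .$$

*The first $i$ products.* By Jensen's inequality and $2\nu\ge k+1$,
$$\mathbb E_i\Big[\ln\frac{R_0}{R_i}\Big]\le\frac1\nu\ln\frac{M_0}{M_i}\le\frac{i\,(k+1)}{2\nu a}\le\frac Ta . \tag{4.5}$$

*The remaining products.* Let $i\le j<T$ and $l=N-j$. Since $l-3-a\ge-1$, Lemmas 4.4 and B.3 give
$$\mathbb E\big[(R_j/R_{j+1})^a\big]\le\sqrt{\frac l{2\pi}}\int_{-1}^1(1-s^2)^{-1/2}\,ds\le N .$$
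Consider $Y\equiv(R_j/R_i)^\nu(R_j/R_{j+1})^a$. The independence in Lemma 4.4 implies
$$\mathbb E_i[Y]=\frac{M_j}{M_i}\,\mathbb E\big[(R_j/R_{j+1})^a\big]\le N .$$
Set $\ell_j\equiv\mathbb E_i[\ln(R_i/R_j)]\ge0$, so that $\ell_i=0$. If $\ell_j$ is finite, then $\ln Y$ is integrable, because $-\nu\ln(R_i/R_j)\le\ln Y\le Y$. Jensen's inequality then shows
$$a\,(\ell_{j+1}-\ell_j)-\nu\,\ell_j=\mathbb E_i[\ln Y]\le\ln N .$$
Thus $\ell_j+(\ln N)/k$ grows by a factor of at most $1+k/a\le\rho$ per step, and
$$\ell_T\le\rho^{\,T-i}(\ln N)/k . \tag{4.6}$$
Now insert (4.5) and (4.6) into $\|Q_T^Tu\|^2=1-R_T^2/R_0^2\le2\ln(R_0/R_T)$. ∎

### 4.3. A non-asymptotic lower bound

When the overlap with $u$ is small, the small eigenvalue can be removed without changing any product the method has seen. A method that is fast on well conditioned matrices must then halt.

**Lemma 4.7.** *Let $0<\delta,\eta<1$, let $t\equiv\sqrt{2\ln(2/\delta)}<\sqrt{N+k}-\sqrt N$, and let $\alpha,\beta$ be as in (4.4). Assume that the quantities in Lemma 4.6 satisfy*
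$$\delta\,\rho^{i/2}\le\frac14,\qquad\frac Ta+\rho^{\,T-i}\,\frac{\ln N}k\le\frac{\eta^2}{64}. \tag{4.7}$$
*Then the certificate performs more than $T$ products for some seed and some matrix with spectrum in $J\equiv[(1-\eta)\alpha,\,(1+\eta)\beta]$.*

*Proof.* Suppose that it always halts within $T$ products when the spectrum lies in $J$.

*An event of positive probability.* Let $\mathcal G$ be the event that

- the certificate does not fail,
- all eigenvalues of $W$ except possibly the smallest lie in $[\alpha,\beta]$, and
- $\|Q_T^Tu\|^2\le\eta^2/8$.

Each condition is violated with $\mathbb P_i$-probability at most $1/4$. For the first two this follows from Lemma 4.5, (4.3) and $\delta M_0/M_i\le1/4$. For the third it follows from Lemma 4.6 and Markov's inequality. Hence $\mathbb P_i[\mathcal G]\ge1/4$ for all $\nu$.

Let $U_T$ equal $U$ if the method halts within $T$ products, and zero otherwise. It is finite and $\mathcal F_T$-measurable, hence independent of $R_T$ under $\mathbb P$. On $\mathcal G$ we have $R_i\le R_0\le2R_T$, so
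$$\mathbb P_i[\mathcal G\cap\{U_T>H\}]\le2^k\,\frac{M_T}{M_i}\,\mathbb P[U_T>H]\le2^k\,\mathbb P[U_T>H].$$
The right side does not depend on $\nu$. Fix $H\ge128/(\alpha\eta^2)$ so large that it is at most $1/8$. By Lemma 4.5 and (4.3), $\mathbb P_i[\mathcal E_H]>7/8$ for $\nu$ close to $k$. Thus there is an outcome in $\mathcal G\cap\mathcal E_H\cap\{U_T\le H\}$, and we fix one.

*Removal of the small eigenvalue.* Let $\lambda_1$ be the smallest eigenvalue of $W$, and $z$ a unit eigenvector for it with $z^Tu\ge0$. Then
$$\lambda_1\le u^TWu\le\frac{\alpha\eta^2}{128},\qquad\|z-u\|^2\le2\big(1-(z^Tu)^2\big)\le\frac{2\,u^TWu}\alpha\le\frac{\eta^2}{64}.$$
Hence $\|Q_T^Tz\|\le\eta/\sqrt8+\eta/8<0.48\,\eta$. Define
$$w\equiv(I-Q_TQ_T^T)z,\qquad\widetilde W\equiv W+\alpha\,ww^T .$$
The spectrum of $W+\alpha zz^T$ lies in $[\alpha,\beta+\lambda_1]$, and
$$\|\widetilde W-(W+\alpha zz^T)\|\le2\alpha\|z-w\|<0.96\,\alpha\eta .$$
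By Weyl's inequality, the spectrum of $\widetilde W$ lies in $J$.

*Contradiction.* Since $\widetilde WQ_T=WQ_T$, the runs on $W$ and $\widetilde W$ with the same seed agree through $T$ products. The run on $\widetilde W$ halts by then, hence so does the run on $W$, and $U=U_T\le H$. On $\mathcal E_H$ this means that the certificate fails, contrary to the definition of $\mathcal G$. ∎

## 5. Conclusion

The error identity of the Krylov prior can be guaranteed to any relative accuracy, with high probability, without completing the CG iteration and without spectral information. One auxiliary solve with a random right-hand side suffices, and it serves all systems with the same matrix. Under the conditions of Corollary 4.3, the cost is optimal including the leading constant.

**Future work.** Several questions are not settled here. The lower bound concerns the cost in the worst case over seeds, not the expected cost. It does not determine the constant in the term $\ln(1/\varepsilon)$, and it leaves a factor $\sqrt\kappa$ inside the logarithm. The guarantee (3.4), like (1.2), does not assert calibration in the sense of [17]. The behavior of Algorithm 3.1 in finite precision remains to be examined.

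## Appendix A. Proof of Theorem 4.2

We first show that the $m$ initial CG iterations can be made uninformative.

**Lemma A.1.** *Let $J=[\alpha',\beta']$ with $\alpha'>0$ and $\beta'/\alpha'<\kappa$. If $\mathcal C(n,m,\kappa,\delta)\le T$, then there is a $\delta$-certificate in the setting of section 4.2, with $N=n-m$, that performs at most $T$ products whenever the spectrum of $W$ lies in $J$.*

*Proof.* Choose $0<\xi<1$ with $\big(\frac{1+\xi}{1-\xi}\big)^2\beta'/\alpha'\le\kappa$. Set $b=e_1$, $x_0=0$ and
$$B\equiv I-\xi\sum_{j=1}^me_{j+1}e_j^T,\qquad A\equiv B\begin{bmatrix}\alpha'I_m&0\\0&W\end{bmatrix}B^T .$$
If the spectrum of $W$ lies in $J$, then $A$ has condition number at most $\kappa$. A product with $A$ requires one product with $W$.

For $j\le m$, the vector $Ae_j$ does not depend on $W$, and its last nonzero entry is in position $j+1$. So $K>m$, the Krylov space of dimension $m$ is $\operatorname{span}\{e_1,\dots,e_m\}$, and $m$ iterations of CG need no access to $W$.

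We have $B^{-1}e_1=\sum_{j=0}^m\xi^je_{j+1}$. The leading $m\times m$ block of $A$ is $\alpha'B_mB_m^T$, where $B_m$ is the leading block of $B$. Therefore
$$\|x_m\|_A^2=\frac1{\alpha'}\sum_{j=0}^{m-1}\xi^{2j},\qquad E_m=e_1^TA^{-1}e_1-\|x_m\|_A^2=\xi^{2m}(W^{-1})_{11}.$$
Also $1+\|A\|\le4(1+\alpha')(1+\|W\|)$. Run a certificate of cost at most $T$ on $A$, and multiply its output by $4(1+\alpha')\xi^{-2m}$. ∎

*Proof of Theorem 4.2.*

*Part 1.* Completing the CG iteration gives $E_m$ exactly with $K-m\le N$ products. Suppose that $T=N-1$ products suffice, and apply Lemma A.1 with some $\alpha'<\beta'$.

Take $k=2$. The spectrum of $W$ lies in $J$ with positive probability. So for some $H$, the event $\mathcal A$ that the method halts within $T$ products with $U\le H$ has $\mathbb P[\mathcal A]>0$. Since $\mathcal A\in\mathcal F_T$, Lemma 4.4 gives $\mathbb P_T[\mathcal A]=\mathbb P[\mathcal A]$. The certificate fails on $\mathcal A\cap\mathcal E_H$, and $\delta=0$. Hence (4.3) and Lemma 4.5 yield the contradiction
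$$\mathbb P[\mathcal A]\le\frac{M_0}{M_T}\,\big(1-\mathbb P_0[\mathcal E_H]\big)\to0\qquad\text{as }\nu\uparrow k .$$

*Part 2: parameters.* Fix $0<\tau<1$. Constants below may depend on $\tau$ and $\kappa_0$. Set
$$\Lambda\equiv\ln\frac N{\sqrt\kappa\,\delta^2},\qquad k\equiv\big\lceil N(e^{2(1+\tau)\theta}-1)\big\rceil,\qquad T\equiv\Big\lfloor\frac{(1-\tau)\Lambda}{2(1+\tau)\theta}\Big\rfloor .$$
The number $\theta$ is bounded and of exact order $\kappa^{-1/2}$. Hence $k$ is of exact order $N/\sqrt\kappa$, which exceeds $\sqrt N$ for large $N$. Furthermore $T=O(\sqrt\kappa\,\ln(N/\delta))=o(N)$. It follows that $a=(1-o(1))N$, that $\rho$ is bounded, and that $\ln\rho=(1+o(1))\,2(1+\tau)\theta$. For large $N$ this gives
$$\rho^T\le e^{(1-\tau/2)\Lambda},\qquad e^\Lambda\ge\sqrt N . \tag{A.1}$$

*Part 2: condition number.* The difference $\sqrt{N+k}-\sqrt N$ is of exact order $\sqrt{N/\kappa}$, whereas $t=\sqrt{2\ln(2/\delta)}=o(\sqrt{N/\kappa})$. Therefore
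$$\frac\beta\alpha=(1+o(1))\Big(\frac{\sqrt{N+k}+\sqrt N}{\sqrt{N+k}-\sqrt N}\Big)^2\le(1+o(1))\coth^2\frac{(1+\tau)\theta}2 .$$
On the other hand $\kappa=\coth^2(\theta/2)$. The quotient $\coth^2((1+\tau)\theta/2)/\coth^2(\theta/2)$ is continuous, less than one, and tends to $(1+\tau)^{-2}$ as $\theta\to0$. So it is bounded away from one for $\kappa\ge\kappa_0$. Hence there is a fixed $\eta\in(0,1)$ with $(1+\eta)\beta<\kappa\,(1-\eta)\alpha$ for large $N$.

*Part 2: verification of (4.7).* Let $i$ be the largest integer in $[0,T]$ with $\delta\rho^{i/2}\le1/4$. It exists because $\delta\le1/4$. If $i=T$, then $\rho^{T-i}(\ln N)/k=(\ln N)/k\to0$. Otherwise $\rho^{-i}<16\rho\,\delta^2$, and (A.1) gives
$$\rho^{\,T-i}\,\frac{\ln N}k\le16\rho\,\frac{N}{k\sqrt\kappa}\,e^{-\tau\Lambda/2}\ln N=O(N^{-\tau/4}\ln N).$$
Since $T/a\to0$ as well, (4.7) holds for large $N$. Lemmas 4.7 and A.1 now imply $\mathcal C(n,m,\kappa,\delta)>T$. As $\tau$ is arbitrary, the theorem follows. ∎

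## Appendix B. Auxiliary results

**Lemma B.1** (Chebyshev polynomials). *There are $c_i\in\Pi_i$ and $g_l\in\Pi_l$ such that, on $[\lambda_{\min},\kappa\lambda_{\min}]$,*
$$|c_i(\lambda)|\le2e^{-\theta i},\qquad\lambda\,g_l(\lambda)^2\le\frac{\kappa\lambda_{\min}}{(2l+1)^2}.$$

*Proof.* Let $C_i$ be the Chebyshev polynomials of the first kind, and $\sigma=\sqrt{\lambda/(\kappa\lambda_{\min})}$. Take
$$c_i(\lambda)=\frac1{\cosh(i\theta)}\,C_i\Big(\frac{\kappa+1-2\lambda/\lambda_{\min}}{\kappa-1}\Big),\qquad g_l(\lambda)=\frac{(-1)^l\,C_{2l+1}(\sigma)}{(2l+1)\,\sigma}.\qquad∎$$

**Lemma B.2** ([7]). *Let $j\ge1$ be at most the grade of $y$. The MINRES polynomial $p_j$ satisfies $y^TAp_j(A)f(A)y=0$ for all polynomials $f$ of degree less than $j$. It has $j$ simple zeros, they lie between the extreme eigenvalues of $A$, and they are interlaced by the zeros of $p_{j-1}$.*

**Lemma B.3.** *For $x>1/2$ we have $\sqrt{x-1/2}\le\Gamma(x+\frac12)/\Gamma(x)\le\sqrt x$. A coordinate of a uniform unit vector in $\mathbb R^l$, $l\ge3$, has density at most $\sqrt{l/(2\pi)}\,(1-s^2)^{(l-3)/2}$ on $(-1,1)$.*

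*Proof.* The first statement follows from the log-convexity of $\Gamma$. Apply it to the normalizing constant $\Gamma(\frac l2)/(\sqrt\pi\,\Gamma(\frac{l-1}2))$ of the density. ∎

**Lemma B.4** ([14, Theorems 3.2.1 and 3.2.10], [4, Theorem II.13]). *Let $G\in\mathbb R^{N\times f}$, $f\ge N$, have independent standard normal entries. The matrix $W=GG^T$ is called Wishart with $f$ degrees of freedom.*

1. *Its density on the positive definite matrices is proportional to $(\det W)^{(f-N-1)/2}e^{-\operatorname{trace}(W)/2}$, and is invariant under orthogonal similarity.*
2. *The Schur complement of $W_{11}$ is independent of the first column of $W$, and is Wishart with $f-1$ degrees of freedom.*
3. *For $t>0$, all singular values of $G$ lie in $[\sqrt f-\sqrt N-t,\ \sqrt f+\sqrt N+t]$ with probability at least $1-2e^{-t^2/2}$.*
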